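\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sw}{\mathrm{SW}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\hp}{p_{\mathcal{S}}}

\title{Scheduling the Last Hop in Time-Sensitive Networks\\ with Daisy-Chain Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Time-Sensitive Networking (TSN), a no-wait schedule moves periodic frames through the switches without queuing them. Li, Liu, Liu and Wang proved that, on a daisy chain with power-of-two periods, such a schedule exists whenever no port between two switches is overloaded. Their model leaves out the port from the last switch to the destination, where the two directions of traffic meet. In this paper, we determine up to constants how much waiting this port causes in the worst case over all chains.

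If the periods are powers of two, the largest is $p$, and every port has load at most $1-\varepsilon$, we construct a schedule in which a frame waits only at its last hop, for at most $2\log_2\min\{p,1/\varepsilon\}+5$ slots. Our main result is a lower bound of the same order on sufficiently long chains. It holds even if all periods are equal, frames may wait at every switch, and only long-run rates are required. The load that can be guaranteed with a wait of $w$ slots is therefore $1-2^{-\Theta(w)}$. We also show that any load below $4/5$ can be carried without waiting once the periods are long enough relative to the network, and that $4/5$ cannot be replaced by a number above $8/9$.
\end{abstract}

\section{Introduction}
Control networks in trains, cars and factories carry periodic messages whose delay must be small and known in advance. \emph{Time-Sensitive Networking} (TSN) supports such traffic over Ethernet by giving all devices a common clock, so that transmissions can follow a timetable computed offline. The smallest possible delay is achieved by a \emph{no-wait} schedule \cite{durr}, in which the sources time their frames so that no switch has to hold one.

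Li, Liu, Liu and Wang \cite{li} studied these schedules on the \emph{daisy chain}, where the switches form a line and each serves some end stations. Call the fraction of time for which a port must transmit its \emph{load}. They showed that, for power-of-two periods, a no-wait schedule exists if and only if every port between two switches has load at most one. Their first step is to treat rightward and leftward streams separately, since these share no such port.

A frame, however, must also pass from its last switch to its destination. We call the egress port used for this hop a \emph{delivery port}. It causes no conflict at a station that receives from one side only. At any other station, frames from the two sides can arrive together, and two individually valid schedules of period $p$ can make a frame wait $p/2$ slots. This raises a question: \emph{if the two directions are scheduled jointly, and no port is overloaded, how long must a frame wait?} Since the scheduler chooses every injection time and at most two frames meet at once, one might expect a constant.

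The earlier work we know of does not answer this. Peis, Stiller and Wiese \cite{peis} compare scheduling policies for periodic packets. Andrews et al.\ \cite{andrews} obtain bounded queues in general networks whose load is bounded away from one, but allow a packet to wait at every hop. Lower bounds on buffers in line networks, such as those of Miller, Patt-Shamir and Rosenbaum \cite{miller}, let an adversary choose the injections. If the time taken by a hop is ignored, no-wait scheduling becomes path coloring in a bidirected tree. There, paths of load $L$ have a fractional coloring of cost $7L/5$ in binary trees \cite{auletta,cara}, and a coloring with $\lceil 8L/5\rceil$ colors in binary caterpillars \cite{takai}. These bounds correspond to loads $5/7$ and $5/8$.

\vspace{2ex}
\noindent\textbf{Our Contribution.} We show that the worst-case wait is logarithmic. As in \cite{li}, periods are powers of two, every hop takes one slot, every stream joins two different switches, and only the egress ports of switches are constrained.
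\begin{itemize}
\item[(i)] Suppose that the largest period is $p$ and all loads are at most $1-\varepsilon$, where $\varepsilon=0$ is allowed. Algorithm \ref{alg:main} meets all the requirements of \cite{li} and holds a frame at its delivery port for at most $\min\{2\log_2 p,\ 2\lceil\log_2(1/\varepsilon)\rceil+3\}$ slots, whatever the length of the chain (Theorem \ref{thm:upper}).
\item[(ii)] On sufficiently long chains, a wait of $\Omega(\log\min\{p,1/\varepsilon\})$ can be unavoidable (Theorem \ref{thm:lower}). This remains true if all periods are equal, the wait may be spread over the route, and a stream needs only its long-run rate. In particular, no fixed bound on the wait allows every daisy chain to be used to capacity.
\item[(iii)] With $n$ switches, $m$ distinct routes and smallest period $q$, a load of at most $\frac45\bigl(1-(m+1)n/q\bigr)$ needs no waiting at all (Theorem \ref{thm:nowait}). A load above $8/9$ can force waiting on five switches, however long the periods are (Theorem \ref{thm:baby}).
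\end{itemize}

The main technical part is (ii). A scheduler that is bound only by long-run rates may send its frames in bursts, so we first build a gadget in which leftward traffic forces rightward traffic to be evenly spaced. We then show that certain nested routes cannot be evenly spaced on all ports at once. This second step adapts the ``maximum minus minimum'' recursion from Schmidt's theorem on irregularities of distribution \cite{schmidt}. Result (i) refines the recursive halving of \cite{li}; a related recursion for crossbar switches is due to Giles and Hajek \cite{giles}. Result (iii) uses a random sweep in the spirit of \cite{auletta}.

\vspace{2ex}
\noindent\textbf{Organization.} Section \ref{sec:model} describes the network, and Section \ref{sec:notation} gives the definitions and a flow formulation. Section \ref{sec:alg} constructs the schedules, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

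\section{System Model}\label{sec:model}
The network has switches $\sw_1,\dots,\sw_n$, from left to right, and each end station is attached to one switch. Adjacent switches communicate through the \emph{backbone ports} $P_{i,i+1}$ and $P_{i+1,i}$, where $P_{i,j}$ sends from $\sw_i$ to $\sw_j$. For each station $e$, a \emph{delivery port} $Q_e$ sends from the switch of $e$ to $e$. The delivery ports are our only addition to the network of \cite{li}.

Time is divided into slots, and a port sends at most one frame per slot. A frame sent in one slot can leave the next switch in the following slot, or it can be held there. The \emph{wait} of a frame is the total number of slots for which switches hold it. A switch can accept any number of frames from its stations at once; Remark \ref{rem:uplink} discusses this assumption.

\section{Notations and Mathematical Modeling}\label{sec:notation}
\subsection{Notations}
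We write $[a,b]$ for the set of integers from $a$ to $b$, and $I+h$ for the translate of an interval $I$ by $h$. Logarithms are to base two, and $1/0=\infty$.

A stream $s$ enters the network at $\sw_{a_s}$ and goes to a station $e_s$ attached to $\sw_{b_s}$, where $b_s\ne a_s$. It is \emph{rightward} if $a_s<b_s$ and \emph{leftward} otherwise. Its \emph{route} is the pair $(a_s,e_s)$, which uses the backbone ports from $\sw_{a_s}$ to $\sw_{b_s}$ and then $Q_{e_s}$. Its period $p_s$ is a power of two. A set of streams $\Str$ has \emph{hyperperiod} $\hp=\max_s p_s$. The \emph{load} of a port is the sum of $1/p_s$ over the streams that use it, and the load of $\Str$ is the largest load of a port.

Following \cite{li}, we record the injection time of a frame by its \emph{layer} $t\in\mathbb Z$. If it is never held, a frame in layer $t$ leaves each switch $\sw_i$ of its route in slot
\[
t+i-1\quad\text{if it is rightward},\qquad t+n-i\quad\text{if it is leftward}.
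\]
We call this its \emph{nominal slot} at the port concerned. At a delivery port of $\sw_i$, a rightward frame in layer $t$ and a leftward frame in layer $t'$ have the same nominal slot exactly when
\begin{equation}\label{eq:meet}
t'=t+2i-1-n.
\end{equation}
Two routes of the same direction that share a delivery port also share a backbone port.

We use two notions of schedule. A \emph{relaxed $w$-wait schedule} specifies the frames of each stream, their layers, and the slots in which they are sent, so that
\begin{itemize}
\item[(i)] no port sends two frames in one slot;
\item[(ii)] every frame has wait at most $w$; and
\item[(iii)] each stream $s$ has at least $t/p_s-o(t)$ frames in the layers $[1,t]$, as $t\to\infty$.
\end{itemize}
A \emph{$w$-wait schedule} is a relaxed one that also repeats with period $\hp$, holds frames only at delivery ports, and has exactly one frame of $s$ in each \emph{window} of layers $[(j-1)p_s+1,jp_s]$, $j\in\mathbb Z$. On the backbone ports it is thus a no-wait schedule in the sense of \cite{li}. Our constructions give $w$-wait schedules, and our lower bounds rule out relaxed ones.

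\subsection{Recasting one direction as a flow}\label{sec:flow}
Let $\Str$ have load at most one. We describe the rightward streams; the leftward ones are handled by reflection. Form an acyclic network whose vertices are $1,\dots,n$ and the destinations of these streams. It has
\begin{itemize}
\item[(i)] a \emph{stream arc} from $a_s$ to $e_s$, carrying $\hp/p_s$ units, for each rightward stream $s$;
\item[(ii)] a \emph{delivery arc} from each destination $e$ to the index of its switch, carrying everything that enters $e$; and
\item[(iii)] an \emph{idle arc} from $i$ to $i+1$, carrying $\hp\cdot(1-\text{load of }P_{i,i+1})$ units, for each $i<n$.
\end{itemize}

\begin{lemma}\label{lem:flow}
These numbers form an integral flow $f$ of value $\hp$ from $1$ to $n$. Streams whose arcs lie on a common directed path share no port.
\end{lemma}
\begin{proof}
For $i<n$, let $V_i$ consist of $1,\dots,i$ and the destinations attached to those switches. No arc enters $V_i$. The arcs leaving it are one idle arc and the arcs of the streams using $P_{i,i+1}$, and they carry $\hp$ units in total. Flow is conserved at the destinations, so comparing $V_{i-1}$ with $V_i$ shows that it is conserved at $i$ for $1<i<n$. A directed path leaves each $V_i$ at most once, which gives the second statement.
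\end{proof}

A sequence of paths, one per layer, therefore schedules one direction on the backbone. The wait at a delivery port then depends on how bursty the arrivals are, by the following standard fact (cf.\ \cite{cruz}).

\begin{lemma}\label{lem:queue}
Suppose that the nominal slots at a delivery port form a periodic pattern, and that every $\ell$ consecutive slots contain the nominal slots of at most $\ell+w$ frames. Then the port can send these frames with the same period, holding each for at most $w$ slots.
\end{lemma}
\begin{proof}
List the nominal slots as a nondecreasing sequence $(\alpha_i)_{i\in\mathbb Z}$, and send frame $i$ in slot
\begin{equation}\label{eq:fifo}
\delta_i=\max_{h\le i}\,(\alpha_h+i-h).
\end{equation}
By assumption $i-h+1\le\alpha_i-\alpha_h+1+w$ for $h\le i$. So the maximum exists, and $\alpha_i\le\delta_i\le\alpha_i+w$. Moreover $\delta_i\ge\delta_{i-1}+1$, and \eqref{eq:fifo} preserves periodicity.
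\end{proof}

\section{Algorithm Design}\label{sec:alg}
\subsection{Splitting the flow}
The basic step is the Euler partition known from edge coloring \cite{gabow}.

\begin{lemma}\label{lem:split}
An integral flow $g$ of even value can be written, in linear time, as a sum $g'+g''$ of two integral flows of equal value with $|g'(a)-g(a)/2|\le1/2$ on every arc $a$.
\end{lemma}
\begin{proof}
Every vertex meets an even number of arcs on which $g$ is odd. Ignoring directions, partition these arcs into closed trails and traverse each trail. Obtain $g'$ from $g/2$ by adding $1/2$ on the arcs traversed forwards and subtracting $1/2$ on those traversed backwards. Put $g''=g-g'$.
\end{proof}

\begin{algorithm}[t]
\caption{Scheduling with logarithmic wait}\label{alg:main}
\KwIn{a set of streams $\Str$ of load at most one.}
\For{each of the two directions}{
  build the flow $f$ of Section \ref{sec:flow} and assign it to the interval $[1,\hp]$\;
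  \While{some interval of more than one layer has a flow $g$}{
    split $g$ by Lemma \ref{lem:split}, and replace the interval by its two halves, with flows $g'$ and $g''$\;
  }
  put a frame of $s$ in layer $t$ whenever the path assigned to $t$ contains the arc of $s$, and repeat with period $\hp$\;
}
at every delivery port, send the frames according to \eqref{eq:fifo}\;
\end{algorithm}

Algorithm \ref{alg:main} applies this step until every layer has a flow of value one, which is a path. By a \emph{$j$-block} we mean an interval of layers $[(i-1)2^j+1,i2^j]$ with $i\in\mathbb Z$.

\begin{lemma}\label{lem:balance}
Consider the periodic sequence of paths computed for one direction. Let $a$ be an arc and let $x=f(a)/\hp$.
\begin{itemize}
\item[(a)] In each $j$-block, the number of paths using $a$ differs from $x2^j$ by less than one. In particular, every stream has exactly one frame in each of its windows.
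\item[(b)] In any $\ell\ge1$ consecutive layers, at most $x\ell+\min\{\log\hp,\lceil\log\ell\rceil+1\}$ paths use $a$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The difference is zero when $2^j\ge\hp$. A split turns a difference $\eta$ into one of absolute value at most $|\eta|/2+1/2$, so it stays below one. For a stream arc and $2^j=p_s$, we have $x2^j=1$.

(b) Define $E:\mathbb Z\to\mathbb R$ by $E(0)=0$ and $E(t)-E(t-1)=\mathbf 1[\text{path $t$ uses $a$}]-x$. Let $E^{(j)}$ be the piecewise linear function that interpolates $E$ at the multiples of $2^j$. Lemma \ref{lem:split} gives $|E^{(j)}-E^{(j+1)}|\le1/2$, and hence $|E-E^{(j)}|\le j/2$. By (a), the slopes of $E^{(j)}$ are at most $2^{-j}$ in absolute value. Taking $j=\lceil\log\ell\rceil$ gives $E(t+\ell)-E(t)\le j+1$. Taking $j=\log\hp$, for which $E^{(j)}=0$, gives $E(t+\ell)-E(t)\le\log\hp$.
\end{proof}

\subsection{Schedules with logarithmic wait}
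\begin{theorem}\label{thm:upper}
Let $\Str$ have power-of-two periods and load at most $1-\varepsilon$, where $0\le\varepsilon<1$. In $O((n+|\Str|)\hp)$ time, Algorithm \ref{alg:main} computes a $w$-wait schedule with
\[
w=\min\{2\log\hp,\ 2\lceil\log(1/\varepsilon)\rceil+3\}.
\]
\end{theorem}
\begin{proof}
Lemmas \ref{lem:flow} and \ref{lem:balance}(a) take care of the backbone ports and the windows. Fix a station $e$ and apply Lemma \ref{lem:balance}(b) to its delivery arc in each direction. The number of frames whose nominal slots at $Q_e$ lie in $\ell$ given consecutive slots is at most
\[
(1-\varepsilon)\ell+2\min\{\log\hp,\,j+1\},\qquad\text{where } j=\lceil\log\ell\rceil.
\]
This exceeds $\ell$ by at most $2\log\hp$. If $\varepsilon>0$, put $k=\lceil\log(1/\varepsilon)\rceil$. Then $\varepsilon\ell>2^{j-k-1}$, so the excess is also less than
\[
2k+2+\bigl(2(j-k)-2^{j-k-1}\bigr)\le 2k+4.
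\]
The number of frames is an integer, so it is at most $\ell+w$, and Lemma \ref{lem:queue} applies.

Each direction needs $\hp-1$ splits, each taking $O(n+|\Str|)$ time. Since the load is at most one, the maximum in \eqref{eq:fifo} is attained within one hyperperiod before frame $i$. It can therefore be computed by running the recurrence $\delta_i=\max\{\alpha_i,\delta_{i-1}+1\}$ over two hyperperiods.
\end{proof}

\begin{remark}\label{rem:uplink}
Suppose that the link from each source station to its switch also carries only one frame per slot, and has load at most $1-\varepsilon$. Give each source an arc in the flow network, symmetric to the delivery arcs. Lemma \ref{lem:balance}, and Lemma \ref{lem:queue} with time reversed, let the source send each frame at most $w$ slots early, to be held at the first switch. The wait is then at most $2w$.
\end{remark}

\subsection{No-wait schedules when the periods are long}
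To avoid waiting altogether, we share the time among sets of routes that have no port in common.

\begin{lemma}\label{lem:frac}
Give each route $r$ a weight $x_r\ge0$, so that the routes using any one port have total weight at most $4/5$. Then there is a random set of pairwise port-disjoint routes that contains each $r$ with probability $x_r$.
\end{lemma}
\begin{proof}
Put $z_r=5x_r/4$. We sweep from left to right, opening and closing routes. At $\sw_i$ we perform the following steps in order:
\begin{itemize}
\item[(1)] close the leftward routes that enter the network at $\sw_i$;
\item[(2)] for each station $e$ of $\sw_i$ in turn, close the rightward routes to $e$ and open the leftward routes to $e$;
\item[(3)] open the rightward routes that enter the network at $\sw_i$.
\end{itemize}
At any moment the open routes of one direction share a backbone port, so their $z$-weights sum to at most one.

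The sweep carries a random state with the following distribution. With probability $1/5$ it is \emph{asleep} and holds nothing. Otherwise it is \emph{awake} and holds a pair $(X,Z)$, where $X$ is an open rightward route or a blank, and $Z$ is an open leftward route or a blank. Given that the state is awake, $X$ and $Z$ are independent, and each open route $r$ is held with probability $z_r$. Initially both are blank.

An awake state is updated as follows. A held route that is closed becomes a blank. When routes of one direction are opened, a blank in that coordinate is replaced by the new route $r$ with probability $z_r/\gamma$, using fresh randomness. Here $\gamma$ is one minus the $z$-weight of the routes of that direction that were already open. These updates act on the two coordinates separately, so they preserve the required form of the distribution.

We make one correction, in step (2) for a station $e$. Let $\alpha$ and $\beta$ be the total $z$-weights of the rightward and the leftward routes to $e$. Since $\alpha+\beta\le1$, we have $4\alpha\beta\le1$. Say that the update has a \emph{clash} if the old $X$ and the new $Z$ both lead to $e$. By independence, this has probability $\frac45\alpha\beta$. Given a clash, the new pair is $(\text{blank},r)$, where each leftward route $r$ to $e$ has probability $z_r/\beta$.

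On a clash, the state falls asleep instead of taking the new pair. In exchange, a state that was asleep before this step wakes with probability $4\alpha\beta$, and then takes the pair $(\text{blank},r)$ with probability $z_r/\beta$. Both changes move probability $\frac45\alpha\beta$, so the correction does not alter the distribution after the step.

Select the routes that are ever held. A route is taken only when it is opened and is dropped only when it is closed, so it is selected with probability $\frac45z_r=x_r$. Two routes of the same direction with a common port are open together at some moment, so they are not both selected. Two routes of opposite directions can share only a delivery port, and the correction prevents selecting both.
\end{proof}

\begin{theorem}\label{thm:nowait}
Let $\Str$ have power-of-two periods, the smallest being $q$, and $m$ distinct routes. If its load is at most $\frac45\bigl(1-(m+1)n/q\bigr)$, then it has a $0$-wait schedule.
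\end{theorem}
\begin{proof}
Let $\rho$ be the load, and let $x_r$ be the sum of $1/p_s$ over the streams with route $r$. Apply Lemma \ref{lem:balance}(a) to these streams alone and to their delivery arc. This assigns each frame to a $(\log q)$-block inside its window, with at most $\lceil qx_r\rceil$ frames of route $r$ in each block. It remains to reserve that many layers for $r$ in every block.

By Lemma \ref{lem:frac} and Carath\'eodory's theorem, the vector $\frac{4}{5\rho}x\in\mathbb R^m$ is a convex combination $\sum_{h=0}^m\mu_h\mathbf 1_{A_h}$, where each $A_h$ is a set of port-disjoint routes. In each block, reserve for $A_h$ a run of $\lceil\frac54\rho q\mu_h\rceil$ consecutive layers, followed by $n-1$ empty layers. This uses at most $\frac54\rho q+(m+1)n\le q$ layers. Route $r$ receives at least $qx_r$ layers, and hence at least $\lceil qx_r\rceil$.

Frames in the same run do not collide. Frames in different runs are at least $n$ layers apart, so by \eqref{eq:meet} they do not collide either.
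\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Baby case: when no frame may wait}
Let $n=5$. Attach a station $e_i$ to $\sw_i$ for $i=2,3,4$, and a second station $e_4'$ to $\sw_4$. Consider the routes
\begin{gather*}
r_1=(1,e_2),\quad r_2=(1,e_3),\quad r_3=(2,e_4'),\quad r_4=(3,e_4),\\
r_5=(5,e_4),\quad r_6=(5,e_3),\quad r_7=(4,e_2).
\end{gather*}
No port is used by more than two of them. Putting $k$ streams of period $p$ on each route gives a set of load $2k/p$.

\begin{theorem}\label{thm:baby}
If $2k/p>8/9$, this set has no relaxed $0$-wait schedule.
\end{theorem}
\begin{proof}
Write $(r,t)$ for a frame of route $r$ in layer $t$. In the cyclic list
\[
(r_2,t),\ (r_3,t),\ (r_4,t),\ (r_5,t+2),\ (r_6,t+2),\ (r_2,t+2),\ (r_1,t+2),\ (r_7,t),\ (r_6,t),
\]
consecutive entries collide. By \eqref{eq:meet}, the ports at which they do so are, in order,
\[
P_{2,3},\ P_{3,4},\ Q_{e_4},\ P_{5,4},\ Q_{e_3},\ P_{1,2},\ Q_{e_2},\ P_{4,3},\ Q_{e_3}.
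\]
A schedule therefore contains at most four of the nine entries. Averaging over $t$ gives $9k/p\le4$.
\end{proof}

\begin{remark}
In the cyclic list $r_2,\dots,r_6$, consecutive routes share a port. Giving these five routes equal weights shows that the constant $4/5$ in Lemma \ref{lem:frac} is optimal.
\end{remark}

\subsection{General case}
We begin with a statement about counting functions. Fix an integer $d\ge1$, and put $M=16^d$ and $T=M^3$. For $j\in[0,2^d-1]$ with binary expansion $j=\sum_h j_h2^h$, define
\[
c_j=M-\sum_h j_h16^h\qquad\text{and}\qquad y_j=1/c_j .
\]
Then $\frac{14}{15}M\le c_j\le M$, and $y_j$ increases with $j$. That each $y_j$ is the reciprocal of an integer will matter when we build the network.

Let $J_0=[0,2^d-1]$ and $\lambda_0=y_0$. For $i\in[1,2^d-1]$, let $2^h$ be the largest power of two dividing $i$, and put
\[
i^-=i-2^h,\qquad J_i=[i,i+2^h-1],\qquad \lambda_i=y_i-y_{i^-}.
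\]
Since $(15/14)^2<7/6$, we have
\begin{equation}\label{eq:lambda}
0<\lambda_i=\frac{16^h}{c_ic_{i^-}}\le\frac76\cdot\frac{16^h}{M^2}.
\end{equation}
The intervals $J_i$ that contain $j$ are those with $i=j,\,j^-,\,(j^-)^-,\dots,0$. Hence $\sum_{i:\,j\in J_i}\lambda_i=y_j$.

\begin{lemma}\label{lem:irregular}
For $i\in[0,2^d-1]$, let $N_i:[0,T]\to\mathbb Z$ be nondecreasing with $N_i(0)=0$. Put $Y_j=\sum_{i:\,j\in J_i}N_i$. Then $|Y_j(t)-y_jt|\ge d/16$ for some $j$ and $t$.
\end{lemma}
\begin{proof}
Put $E_j(t)=Y_j(t)-y_jt$, and suppose that $|E_j(t)|<d/16$ for all $j$ and $t$. For $i\ge1$ we have $N_i=Y_i-Y_{i^-}$, and so
\begin{equation}\label{eq:few}
N_i(T)\le\lambda_iT+d/8 .
\end{equation}
For a set $A$ of indices, let $\Delta_A(t)=\max_{j\in A}E_j(t)-\min_{j\in A}E_j(t)$, and let $\overline\Delta_A$ be its average over $t\in[0,T-1]$.

\begin{claim}\label{claim:step}
Let $0\le k<d$, and let $A$ and $B$ be the left and right halves of an interval $[a2^{k+1},(a+1)2^{k+1}-1]\subseteq J_0$, where $a$ is an integer. Then
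$\overline\Delta_{A\cup B}\ge\frac12(\overline\Delta_A+\overline\Delta_B)+\frac18$.
\end{claim}
\begin{proof}
Let $\varphi=\max_{j\in B}E_j-\max_{j\in A}E_j$ and $\psi=\min_{j\in B}E_j-\min_{j\in A}E_j$. At every $t$,
\[
\Delta_{A\cup B}=\tfrac12(\Delta_A+\Delta_B)+\tfrac12(|\varphi|+|\psi|).
\]
So it suffices to show that $|\varphi|$ and $|\psi|$ each have average at least $1/8$.

Let $\tau=M^2/(2\cdot16^k)$, which is an integer. For $i\in A$ and $j\in B$, the difference $c_i-c_j$ lies between $\frac{14}{15}16^k$ and $\frac{16}{15}16^k$. As $y_j-y_i=(c_i-c_j)/(c_ic_j)$, it follows that
\begin{equation}\label{eq:half}
1/3\le\tau(y_j-y_i)\le2/3 .
\end{equation}
Since $2\tau$ divides $T$, we can partition $[0,T-1]$ into $T/2$ pairs $\{t,t+\tau\}$.

Call an index $i$ \emph{inner} if $J_i$ is a proper subset of $A$ or of $B$. Call a pair \emph{quiet} if $N_i(t+\tau)=N_i(t)$ for all inner $i$. For each $h<k$ there are $2^{k-h}$ inner indices with $|J_i|=2^h$, and one increase of an $N_i$ spoils at most $\tau$ pairs. By \eqref{eq:lambda} and \eqref{eq:few}, the number of pairs that are not quiet is at most
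\[
\tau\sum_{h<k}2^{k-h}\Bigl(\frac76\cdot\frac{16^h}{M^2}\,T+\frac d8\Bigr)\le\frac T{12}+\frac{dM^2}{8}\le\frac T8 .
\]
Here we used $\sum_{h<k}2^{k-h}16^h\le16^k/7$ and $3d\le M$. Thus at least $3T/8$ pairs are quiet.

Take a quiet pair. Every $J_i$ that meets $A$ either contains $A$ or is a proper subset of it. So all $Y_j$ with $j\in A$ increase by the same integer from $t$ to $t+\tau$. Consequently $\max_{j\in A}E_j$ changes by an integer minus $\tau\eta$, where $\eta$ lies between the smallest and the largest $y_j$ with $j\in A$. The same holds for $B$. By \eqref{eq:half}, the change in $\varphi$ is at distance at least $1/3$ from every integer, and therefore
\[
|\varphi(t)|+|\varphi(t+\tau)|\ge1/3 .
\]
Summing over the quiet pairs gives $\sum_t|\varphi(t)|\ge T/8$. The same argument with minima gives $\sum_t|\psi(t)|\ge T/8$.
\end{proof}

A single index has $\overline\Delta=0$, so Claim \ref{claim:step} and induction give $\overline\Delta_{J_0}\ge d/8$. But our supposition implies $\Delta_{J_0}(t)<d/8$ for every $t$, a contradiction.
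\end{proof}

We now build a chain on which any schedule with small wait would produce functions contradicting Lemma \ref{lem:irregular}.

\begin{theorem}\label{thm:lower}
Let $w\ge0$ be an integer, let $p$ be a power of two, and let $\varepsilon\ge0$. Suppose that
\[
\min\{p,1/\varepsilon\}\ge2^{704(w+2)} .
\]
Then, on a daisy chain with $2^{O(w+1)}$ switches, there is a set of streams of common period $p$ and load at most $1-\varepsilon$ that has no relaxed $w$-wait schedule.
\end{theorem}
\begin{proof}
Take $d=32(w+2)$ above, so that $\min\{p,1/\varepsilon\}\ge2^{22d}$. Put $u_0=1$, $u_{j+1}=u_j+c_j+1$, and $n=u_{2^d}\le2^{5d+1}$. \emph{Section} $j$ of the chain runs from $\sw_{u_j}$ to $\sw_{u_{j+1}}$. To each of its $c_j$ interior switches $\sw_x$ we attach a station $e_x$. We define three kinds of routes, each with a \emph{rate}.
\begin{itemize}
\item[(i)] For each $i\in[0,2^d-1]$, a rightward \emph{long route} of rate $\lambda_i$ traverses exactly the sections in $J_i$ and ends at a station of its own.
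\item[(ii)] For each interior switch $\sw_x$ of section $j$, the rightward \emph{short route} $(x-1,e_x)$ has rate $1-y_j$.
\item[(iii)] For each such switch, the leftward \emph{return route} $(u_{j+1},e_x)$ has rate $y_j$.
\end{itemize}
The long routes through section $j$ have total rate $y_j$. So the total rate is exactly one on $P_{x-1,x}$ and on $Q_{e_x}$, for every interior switch $\sw_x$. It is also exactly $c_jy_j=1$ on $P_{u_{j+1},u_{j+1}-1}$, the first port of all the return routes of section $j$. Call these ports \emph{tight}; there are fewer than $2n$ of them. Every other port has total rate at most one.

On a route of rate $\lambda$, put $\lfloor(1-\varepsilon)\lambda p\rfloor$ streams of period $p$. The resulting set has load at most $1-\varepsilon$. Suppose that it has a relaxed $w$-wait schedule.

\begin{claim}\label{claim:busy}
For some $t_0$, every tight port sends a frame in every slot of $K=[t_0-T+1,t_0+2T]$.
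\end{claim}
\begin{proof}
No port is used by more than $M$ routes, so a tight port has load at least $1-\varepsilon-M/p\ge1-2^{-18d+1}$. In the slots $[1,\theta]$, the tight ports are therefore idle at most
\[
2n\cdot2^{-18d+1}\theta+o(\theta)\le2^{-13d+3}\theta+o(\theta)
\]
times in total. Since $T=2^{12d}$, this is less than $\lfloor\theta/(3T)\rfloor$ for large $\theta$. Hence some $3T$ consecutive slots contain no idle slot of a tight port.
\end{proof}

\begin{claim}\label{claim:count}
For a tight port and an interval $K'\subseteq K$, the number of frames whose nominal slot at this port lies in $K'$ differs from $|K'|$ by at most $w$.
\end{claim}
\begin{proof}
Let $b(\theta)$ count the frames that have nominal slot at most $\theta$ and are sent after slot $\theta$. They are sent in distinct slots of $[\theta+1,\theta+w]$, so $0\le b(\theta)\le w$. The port sends exactly $|K'|$ frames during $K'=[\theta+1,\theta']$. The number in question is therefore $|K'|+b(\theta')-b(\theta)$.
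\end{proof}

Let $N_i(t)$ be the number of frames of long route $i$ in the layers $[t_0+1,t_0+t]$, and define $Y_j$ as in Lemma \ref{lem:irregular}. The next claim shows that the return routes force these counts to grow evenly.

\begin{claim}\label{claim:pin}
$|Y_j(t)-y_jt|\le2w+3$ for all $j$ and all $t\in[0,T]$.
\end{claim}
\begin{proof}
Fix $j$, and write $c=c_j$ and $v=u_{j+1}$. For an interval $I$ of layers, let $Y(I)$ count the frames in $I$ of the long routes through section $j$. For an interior switch $\sw_x$ of this section, let $F_x(I)$ and $R_x(I)$ count the frames in $I$ of its short route and its return route. The slots to which we apply Claim \ref{claim:count} below all lie in $[t_0-2M,\,t_0+T+2M+n]$, which is contained in $K$.

At the ports $P_{x-1,x}$ and $Q_{e_x}$, Claim \ref{claim:count} and \eqref{eq:meet} give
\[
\bigl|Y(I)+F_x(I)-|I|\bigr|\le w
\quad\text{and}\quad
\bigl|F_x(I)+R_x(I+2x-1-n)-|I|\bigr|\le w .
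\]
Hence
\begin{equation}\label{eq:copy}
\bigl|Y(I)-R_x(I+2x-1-n)\bigr|\le2w .
\end{equation}
The interior switches have indices $x=v-1-h$ with $h\in[0,c-1]$. For each $h$, apply \eqref{eq:copy} with $I+2h$ in place of $I$. The argument of $R_x$ then becomes $I'=I+2v-3-n$, which does not depend on $h$. The port $P_{v,v-1}$ is used by exactly these $c$ return routes, so Claim \ref{claim:count} gives $\bigl|\sum_xR_x(I')-|I|\bigr|\le w$. Summing over $h$ and dividing by $c$, we obtain
\begin{equation}\label{eq:avg}
\Bigl|\frac1c\sum_{h=0}^{c-1}Y(I+2h)-\frac{|I|}{c}\Bigr|\le2w+\frac wc\le2w+1 .
\end{equation}

First take $I=[t_0+1-2c,\,t_0+t]$. Every $I+2h$ contains $[t_0+1,t_0+t]$, so \eqref{eq:avg} gives
\[
Y_j(t)\le(t+2c)/c+2w+1=y_jt+2w+3 .
\]
Next, if $t>2c$, take $I=[t_0+1,\,t_0+t-2c]$. Every $I+2h$ is contained in $[t_0+1,t_0+t]$, so $Y_j(t)\ge y_jt-2w-3$. If $t\le2c$, this last bound holds because its right side is negative.
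\end{proof}

Since $2w+3<d/16$, Claim \ref{claim:pin} contradicts Lemma \ref{lem:irregular}.
\end{proof}

For a power of two $p$ and $0\le\varepsilon<1$, consider all stream sets, on chains of any length, with power-of-two periods at most $p$ and load at most $1-\varepsilon$. Let $W(p,\varepsilon)$ be the least $w$ for which every such set has a $w$-wait schedule.

\begin{corollary}\label{cor:main}
With $L=\log\min\{p,1/\varepsilon\}$,
\[
L/704-2\le W(p,\varepsilon)\le2L+5 .
\]
If $p$ is unrestricted, the supremum of the loads that guarantee a $w$-wait schedule is $1-2^{-\Theta(w)}$ as $w\to\infty$. Both statements also hold for relaxed schedules.
\end{corollary}
\begin{proof}
The upper bound on $W$ follows from Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $w=\lfloor L/704\rfloor-2$; if this is negative there is nothing to prove. For $w\ge5$, the same two theorems place the supremum between $1-2^{-\lfloor(w-3)/2\rfloor}$ and $1-2^{-704(w+2)}$.
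\end{proof}

\section{Conclusion}\label{sec:conclusion}
Once delivery ports are counted, the two directions of a daisy chain interact, and a load of at most one no longer guarantees a no-wait schedule. For power-of-two periods, a logarithmic wait at the last hop restores the guarantee. In the worst case, neither waiting elsewhere nor dropping the periodic windows saves more than a constant factor.

Three questions remain open. The constants in Corollary \ref{cor:main} are far apart, so the lower bound settles the order of growth but gives no information at practical network sizes. For long periods, the load that guarantees a schedule without waiting lies between $4/5$ and $8/9$, and we do not know its value. Finally, Theorem \ref{thm:lower} forces a wait of $\Omega(\log n)$ on $n$ switches, and we do not know the true worst case as a function of $n$ alone.

\begin{thebibliography}{99}
\bibitem{durr} F.~D\"urr and N.~G. Nayak. No-wait packet scheduling for IEEE time-sensitive networks (TSN). In \emph{Proc.\ RTNS}, 2016.

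\bibitem{li} Qian Li, Henan Liu, Heng Liu and Yuyi Wang. Solving no-wait scheduling for time-sensitive networks with daisy-chain topology. arXiv:2602.23700, 2026.

\bibitem{peis} B.~Peis, S.~Stiller and A.~Wiese. Policies for periodic packet routing. In \emph{Proc.\ ISAAC}, 2010.

\bibitem{andrews} M.~Andrews, A.~Fern\'andez, M.~Harchol-Balter, T.~Leighton and L.~Zhang. General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$. \emph{SIAM Journal on Computing} 30, 2000.

\bibitem{miller} A.~Miller, B.~Patt-Shamir and W.~Rosenbaum. With great speed come small buffers: space-bandwidth tradeoffs for routing. arXiv:1902.08069, 2019.

\bibitem{auletta} V.~Auletta, I.~Caragiannis, C.~Kaklamanis and P.~Persiano. Randomized path coloring on binary trees. \emph{Theoretical Computer Science} 289, 2002.

\bibitem{cara} I.~Caragiannis, A.~Ferreira, C.~Kaklamanis, S.~P\'erennes and H.~Rivano. Fractional path coloring with applications to WDM networks. In \emph{Proc.\ ICALP}, 2001.

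\bibitem{takai} H.~Takai, T.~Kanatani and A.~Matsubayashi. Path coloring on binary caterpillars. \emph{IEICE Transactions on Information and Systems}, 2006.

\bibitem{schmidt} W.~M. Schmidt. Irregularities of distribution, VII. \emph{Acta Arithmetica} 21, 1972.

\bibitem{giles} J.~Giles and B.~Hajek. Scheduling multirate periodic traffic in a packet switch. In \emph{Proc.\ Conference on Information Sciences and Systems}, 1997.

\bibitem{cruz} R.~L. Cruz. A calculus for network delay, Part I: network elements in isolation. \emph{IEEE Transactions on Information Theory} 37, 1991.

\bibitem{gabow} H.~N. Gabow. Using Euler partitions to edge color bipartite multigraphs. \emph{International Journal of Computer and Information Sciences} 5, 1976.
\end{thebibliography}

\end{document}
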